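# The Baire class of the value function in optimal investment under illiquidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In discrete-time markets with convex trading costs and constraints, a linearity condition is known to make the optimum value a lower semicontinuous function of the agent's liabilities. We determine how irregular this function can be without the condition, for nonconstant disutility functions with an integrable lower bound. Its Baire class is always finite. With $d\ge5$ assets and $T\ge3$ periods, the largest possible class lies between $k^{T-3}$ and an absolute constant times $k^{T+1}$, where $k=\lfloor (d-1)/2\rfloor$. With four assets it is of order $T^2$. The lower bounds hold in arbitrage-free markets with sublinear costs. For $d\ge5$, adding a cash account gives markets with positive prices and arbitrarily small bid-ask spreads where, along a parabola of bounded claims, exponential utility has a maximizer precisely on a prescribed set of Borel class $\Sigma^0_{k^{T-3}+2}$.

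**Key words:** Optimal investment, illiquidity, superhedging, Baire class, facial reduction

## 1 Introduction

Duality results in mathematical finance rest on closedness properties. For illiquid markets without a numeraire, Pennanen [9, Theorems 2 and 4] obtains a dual representation from the lower semicontinuity of the optimum value as a function of the liabilities. The main assumption is that the strategies which are self-financing in the recession market form a linear space. The result builds on Pennanen and Perkkiö [10] and was extended to unbounded utilities in [11], again under a linearity condition.

In perfectly liquid markets, the linearity condition is the no-arbitrage condition. Under transaction costs the two differ, and the claims that can be superhedged in an arbitrage-free market need not form a closed set; see Schachermayer [15], Grigoriev [3] and Jacka, Berkaoui and Warren [5]. Closedness under proportional costs is characterized in [5]. Kühn and Molitor [7] give a sufficient condition weaker than linearity, as well as an example with a cascade of approximate hedges. These works do not measure how far from closed the set can be. In [5, Example 2.3], for instance, it is a countable union of closed sets. One might thus hope to dispense with linearity by adding a few limit operations to the dual formula.

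This paper shows that finitely many limit operations always suffice, but that their number grows exponentially with the horizon once there are five assets. The base of the exponential is exactly $\lfloor(d-1)/2\rfloor$, where $d$ is the number of assets. With four assets the growth is quadratic. The no-arbitrage condition does not improve these rates. We are not aware of earlier bounds of either kind.

Several ingredients are borrowed. The lower bound starts from the costless round trip of unbounded size in [3, Example 1.3] and [5, Example 2.3]. It iterates this device by choosing and checking intermediate results, as in Savitch's theorem [14]. Coding sets by extreme points is familiar from the descriptive theory of convex sets. In particular, Holický and Keleti [4] show that the extreme points of a finite-dimensional convex $G_\delta$ set, which are known to form a Borel set, can have arbitrarily high Borel class. The upper bound is a conditional form of the facial reduction of Borwein and Wolkowicz [2]. Plain facial reduction would give the base $d+1$. The sharp base comes from treating all facets of a convex set simultaneously, which is possible because there are only countably many.

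## 2 Optimal investment

This section describes the problem of [9] and the quantity to be estimated.

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t=0}^T,P)$ be a filtered probability space with trivial $\mathcal F_0$. There are $d$ assets. Buying $x\in\mathbb R^d$ at time $t$ costs $S_t(x,\omega)$, where $S_t$ is an $\mathcal F_t$-measurable convex normal integrand with $S_t(0)=0$. The portfolio chosen at time $t$ must lie in an $\mathcal F_t$-measurable closed convex set $D_t\ni0$, with $D_T=\{0\}$. We write $\mathcal N_D$ for the adapted processes satisfying these constraints and set $x_{-1}=0$. The market is *unconstrained* if $D_t=\mathbb R^d$ for $t<T$.

The disutility functions $v_t$ are $\mathcal F_t$-measurable convex normal integrands on $\mathbb R$. We assume throughout that they are nondecreasing, nonconstant, zero at the origin and bounded from below by an integrable random variable. We set $v_t(+\infty)=+\infty$. The above data will be called a *model*.

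Let $\mathcal M^1$ be the space of adapted integrable sequences $c=(c_t)_{t=0}^T$ with the $L^1$-norm. The *value function* $\varphi$ assigns to $c\in\mathcal M^1$ the optimum value of

$$\text{minimize}\quad E\sum_{t=0}^Tv_t(S_t(\Delta x_t)+c_t)\quad\text{over}\quad x\in\mathcal N_D.\tag{ALM}$$

We write $\delta_C$ for the function that is $0$ on $C$ and $+\infty$ elsewhere. If $v_t=\delta_{\mathbb R_-}$ for all $t$, then $\varphi=\delta_{\mathcal C}$, where

$$\mathcal C=\{c\in\mathcal M^1\mid\exists x\in\mathcal N_D:\ S_t(\Delta x_t)+c_t\le0\ \ \forall t\}.$$

The market is *arbitrage-free* if the only nonnegative element of $\mathcal C$ is $0$.

A model satisfies all the assumptions of [9, Theorem 2] except possibly that

$$\{x\in\mathcal N_{D^\infty}\mid S_t^\infty(\Delta x_t)\le0\ \ \forall t\}\quad\text{is a linear space},\tag{1}$$

where the superscripts denote recession cones and functions. Under (1), that theorem says that $\varphi$ is lower semicontinuous and that (ALM) has solutions. The dual representation $\varphi=\varphi^{**}$ follows.

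An extended real-valued function has *Baire class* $0$ if it is continuous, and class $n+1$ if it is a pointwise limit of a sequence of functions of class $n$. Thus (1) implies that $\varphi$ has class $1$. We will study

$$\beta(d,T):=\inf\{n\mid\varphi\text{ has Baire class }n\text{ in every model with }d\text{ assets and horizon }T\}.$$

As usual, $\Sigma^0_1$ denotes the open sets, $\Pi^0_n$ the complements of $\Sigma^0_n$ sets, and $\Sigma^0_{n+1}$ the countable unions of $\Pi^0_n$ sets. For each $n$, the interval $[0,1]$ has a subset in $\Sigma^0_n\setminus\Pi^0_n$. If $\delta_A$ has Baire class $n$, then $A\in\Pi^0_{n+1}$; see [6, Sections 22 and 24].

## 3 Lower bounds

This section constructs arbitrage-free markets in which $\mathcal C$ meets a parabola in a prescribed Borel set. We first describe the markets in terms of subsets of $\mathbb R^d$.

A *rule* is a polyhedral convex cone in $\mathbb R^d$. It will represent the trades that can be made free of charge. A rule is *simple* if it is a product of copies of $\mathbb R$, $\{0\}$ and $\mathbb R_-$. Let $\mathcal T_0$ be the family of hyperplanes, and let $\mathcal T_{\ell+1}$ consist of the sets

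$$\bigcap_{i\in\mathbb N}(K_i-L_i),\qquad K_i\in\mathcal T_\ell,\quad L_i\text{ a rule}.\tag{2}$$

A portfolio belongs to (2) if, for each $i$, a trade in $L_i$ takes it to $K_i$. The rule $\{0\}$ gives $\mathcal T_\ell\subseteq\mathcal T_{\ell+1}$. For $\ell\ge1$, the family $\mathcal T_\ell$ is closed under countable intersections. We call an element of $\mathcal T_\ell$ *simple* if it can be built from simple rules only.

Let $\gamma(u)=(u,u^2)$ for $u\in[0,1]$. The letters $w,z$ will stand for single coordinates of $x\in\mathbb R^d$ and $p,q$ for pairs of coordinates.

**Lemma 1** *Let $T\ge2$, $\varepsilon>0$, $K\in\mathcal T_{T-1}$, and let $p$ be a pair of coordinates. There are an unconstrained arbitrage-free market on a countable probability space, with finite sublinear costs, and bounded claims $c^0,c^1,c^2$ such that*

$$c(u):=c^0+uc^1+u^2c^2$$

*belongs to $\mathcal C$ if and only if $K$ contains a point with $p=\gamma(u)$. If $K$ is simple, the costs are given by bid and ask prices in $[-\varepsilon,\varepsilon]$.*

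**Proof.** The set $K_u=K\cap\{p^1=u\}\cap\{p^2=u^2\}$ is in $\mathcal T_{T-1}$. Unfolding (2) assigns a rule $L_t$ to each sequence $(i_1,\dots,i_t)$ with $1\le t<T$, and an equation $a\cdot x=b(u)$ to each sequence of length $T-1$. Only $b$ depends on $u$, and it is a polynomial of degree at most two. Scale each equation so that $|a|_\infty\le\varepsilon$ and the coefficients of $b$ lie in $[-1,1]$.

Let $i_1,\dots,i_{T-1},\sigma$ be independent, where each $i_t$ has full support in $\mathbb N$ and $\sigma=\pm1$ with equal probabilities. The index $i_t$ is revealed at time $t$ and $\sigma$ at time $T$. With $L_0=\mathbb R^d$ and distances in the $\ell^1$-norm, define

$$S_t(x)=\varepsilon\operatorname{dist}(x,L_t),\quad c_t(u)=0\quad(t<T),\qquad S_T(x)=\sigma a\cdot x,\quad c_T(u)=\sigma b(u).$$

Costs before $T$ are nonnegative, and the cost of liquidation at $T$ changes sign with $\sigma$. Hence the market is arbitrage-free.

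The net expenditure at $T$ is $\sigma(b(u)-a\cdot x_{T-1})$. Thus $x$ superhedges $c(u)$ exactly when $\Delta x_t\in L_t$ for $t<T$ and $a\cdot x_{T-1}=b(u)$ in every scenario. By (2), a portfolio $x_0$ extends to such a strategy exactly when $x_0\in K_u$.

Finally, the factors $\mathbb R$, $\{0\}$ and $\mathbb R_-$ of a simple rule correspond to the bid-ask intervals $\{0\}$, $[-\varepsilon,\varepsilon]$ and $[0,\varepsilon]$. □

The next lemma uses one period to take one pointwise limit.

**Lemma 2** *Let $p^1,p^2,w,z$ be distinct coordinates, $\lambda$ a nonconstant affine function of $(w,z)$, and $f:[0,1]\to\mathbb R$ a function of Baire class $n$. There is a $K\in\mathcal T_{n+1}$ such that, for all $u\in[0,1]$ and all $x$ with $p=\gamma(u)$,*

$$x\in K\iff\lambda(w,z)\ge f(u).$$

*The statement for $n=0$ holds for every lower semicontinuous $f:[0,1]\to(-\infty,\infty]$. The set $K$ can be taken simple if $n=0$ and $\lambda$ is strictly increasing in $z$, or if $n=1$ and $\lambda=\pm w$.*

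**Proof.** Let $f$ be lower semicontinuous. If $\alpha<f(u_0)$, then $\alpha-M(u-u_0)^2<f(u)$ on $[0,1]$ for large $M$. Thus $f$ is the supremum of countably many quadratic polynomials, that is, $f=\sup_i\pi_i\circ\gamma$ with $\pi_i$ affine. Let $L$ be a ray in the $(w,z)$-plane along which $\lambda$ strictly decreases. Then

$$K=\bigcap_i\big(\{\lambda=\pi_i(p)\}-L\big)=\{\lambda\ge\sup_i\pi_i(p)\}$$

has the required property. If $\lambda$ is strictly increasing in $z$, take the negative $z$-axis for $L$.

Now let $n\ge1$ and $f=\lim f_j$, with $f_j$ real-valued of class $n-1$. Choose a linear function $\mu$ of $(w,z)$ that is independent of the linear part of $\lambda$. Let $K_{mj}\in\mathcal T_n$ be the set given by the induction hypothesis for the inequality

$$\lambda+\mu/j+1/m\ge f_j(u).\tag{3}$$

Let $L$ be the line through the origin of the $(w,z)$-plane on which $\lambda$ is constant, and put $K=\bigcap_m\big((\bigcap_jK_{mj})-L\big)$.

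A point with $p=\gamma(u)$ is in $K$ if and only if, for each $m$, some value of $\mu$ satisfies (3) for all $j$. Letting $j\to\infty$ and then $m\to\infty$ shows that this implies $\lambda\ge f(u)$. Conversely, let $\lambda\ge f(u)$ and fix $m$. Then $\lambda+1/m\ge f_j(u)$ for all but finitely many $j$, so a large positive $\mu$ satisfies all the inequalities.

If $n=1$ and $\lambda=\pm w$, the choice $\mu=z$ uses only simple rules. □

We say that $f:[0,1]\to[0,1]$ is *$\ell$-enforceable* if, for any distinct coordinates $p^1,p^2,w$, there is a $K\in\mathcal T_\ell$ such that, whenever $p=\gamma(u)$,

$$x\in K\iff w=f(u).$$

A set $A\subseteq[0,1]$ is $\ell$-enforceable if the same holds with "$u\in A$" on the right. We say *simply* enforceable when $K$ can be taken simple. The equivalence must hold whatever the other coordinates are.

Let $d\ge4$. Applying Lemma 2 to $(w,f)$ and $(-w,-f)$ shows that functions of class $n$ are $(n+1)$-enforceable, and simply so when $n=1$.

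Moreover, every $B\in\Sigma^0_2$ is simply $2$-enforceable. Indeed, write $B$ as an increasing union of closed sets $B_i$, and let $g(u)=\inf\{i\mid u\in B_i\}$. This function is lower semicontinuous and finite exactly on $B$. If $K\in\mathcal T_1$ corresponds to $z\ge g(u)$ and $L$ is the $z$-axis, then

$$K^B:=K-L\tag{4}$$

enforces $B$.

Let $\mathcal B_N$ be the set of compositions of $N$ maps $[0,1]\to[0,1]$ of Baire class $1$. Its elements have Baire class $N$, and it is closed under squaring when $N\ge1$. With five or more assets, each additional period multiplies the length of the compositions that can be enforced.

**Lemma 3** *Let $k\ge2$ and $d\ge2k+1$. Every $f\in\mathcal B_{k^n}$ is simply $(n+2)$-enforceable.*

**Proof.** The case $n=0$ was just noted. For $n\ge1$, write $f=f_k\circ\dots\circ f_1$ with $f_i\in\mathcal B_{k^{n-1}}$. Choose disjoint pairs of coordinates $q_0=p,q_1,\dots,q_{k-1}$, none containing $w$.

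For $1\le i<k$, the induction hypothesis gives simple sets in $\mathcal T_{n+1}$ that enforce $f_i$ and $f_i^2$, with input $q_{i-1}$ and outputs $q_i^1$ and $q_i^2$. It also gives one that enforces $f_k$ with input $q_{k-1}$ and output $w$. Let $K'\in\mathcal T_{n+1}$ be the intersection of these sets. If $p=\gamma(u)$, induction on $i$ shows that $x\in K'$ exactly when

$$q_i=\gamma(f_i\circ\dots\circ f_1(u))\quad(1\le i<k)\qquad\text{and}\qquad w=f(u).$$

Take $K=K'-L$, where $L$ is the coordinate subspace of $q_1,\dots,q_{k-1}$. □

The following is a standard coding argument.

**Lemma 4** *Let $n\ge2$ and $N\ge0$. Every $\Sigma^0_{n+N}$ subset of $[0,1]$ equals $f^{-1}(B)$ for some $f\in\mathcal B_N$ and $B\in\Sigma^0_n$.*

**Proof.** It suffices to treat $N=1$. A set $A\in\Sigma^0_{n+1}$ is obtained from sets $G_1,G_2,\dots$, each open or closed, by $n$ alternating countable unions and intersections, the outermost being a union. The function $f=\sum_j2\cdot3^{-j}1_{G_j}$ is a uniform limit of functions of class $1$, so it has class $1$.

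We have $G_j=f^{-1}(C_j)$, where $C_j$ is the relatively clopen part of the Cantor set whose $j$th ternary digit is $2$. Applying the same operations to the $C_j$ gives a set $B$ with $A=f^{-1}(B)$. It is $\Sigma^0_n$ in the Cantor set and hence, as $n\ge2$, in $[0,1]$. □

Combining the lemmas gives the lower bound.

**Theorem 5** *Let $T\ge3$, $d\ge4$, $k=\lfloor(d-1)/2\rfloor$ and*

$$N=\begin{cases}k^{T-3}&\text{if }d\ge5,\\ (T-2)(T-3)/2&\text{if }d=4.\end{cases}$$

*For every $\Sigma^0_{N+2}$ set $A\subseteq[0,1]$, there are an unconstrained arbitrage-free market with $d$ assets, horizon $T$ and finite sublinear costs, and bounded claims $c^0,c^1,c^2$ such that*

$$\{u\in[0,1]\mid c^0+uc^1+u^2c^2\in\mathcal C\}=A.$$

*If $d\ge5$, the costs can be given by bid-ask spreads. In both cases, $\beta(d,T)\ge N+2$.*

**Proof.** Let $d\ge5$. By Lemma 4, $A=f^{-1}(B)$ with $f\in\mathcal B_N$ and $B\in\Sigma^0_2$. Take disjoint pairs $p,q$. Lemma 3 gives simple $K^1,K^2\in\mathcal T_{T-1}$ that enforce $q^1=f(u)$ and $q^2=f(u)^2$ with input $p$. Let $K^B$ be the set (4) with input $q$. The intersection $K^1\cap K^2\cap K^B$ contains a point with $p=\gamma(u)$ exactly when $f(u)\in B$. Lemma 1 now gives the market.

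Let $d=4$ and write $x=(p,q)$. Put $N_2=0$ and $N_\ell=N_{\ell-1}+\ell-2$. We claim that $\Sigma^0_{N_\ell+2}$ sets are $\ell$-enforceable. This holds for $\ell=2$. For $\ell\ge3$, write such a set as $f^{-1}(B)$ with $f\in\mathcal B_{\ell-2}$ and $B\in\Sigma^0_{N_{\ell-1}+2}$. By Lemma 2, the conditions $q^1=f(u)$ and $q^2=f(u)^2$ are enforced by sets in $\mathcal T_{\ell-1}$ with input $p$. By induction, $B$ is enforced by a set in $\mathcal T_{\ell-1}$ with input $q$. Intersecting the three sets and subtracting the $q$-plane proves the claim. Since $N_{T-1}=N$, Lemma 1 applies again.

For the last assertion, take $A\notin\Pi^0_{N+2}$ and $v_t=\delta_{\mathbb R_-}$. Then $\varphi(c(u))=\delta_A(u)$ and $u\mapsto c(u)$ is continuous, so $\varphi$ is not of class $N+1$. □

**Remark 6 (Finite values)** The irregularity does not depend on $\varphi$ being infinite along the parabola. Let $d\ge5$, let $K\in\mathcal T_{T-1}$ enforce $w=f(u)$ for an arbitrary $f\in\mathcal B_N$, and replace $S_0=0$ in Lemma 1 by $S_0(x)=w^+$. The market remains arbitrage-free. With $v_0(r)=r^+$ and $v_t=\delta_{\mathbb R_-}$ for $t\ge1$, we get $\varphi(c(u))=f(u)$ for every $u$.

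The assets above have prices near zero, like forward contracts. At the cost of one more asset, the construction takes a classical form.

**Corollary 7 (Cash account and utility maximization)** *Let $d\ge5$, $T\ge3$, $\varepsilon\in(0,1)$, and let $A$ be as in Theorem 5. There is an unconstrained arbitrage-free market with a cash account and $d$ stocks, whose bid and ask prices lie in $[1-\varepsilon,1+\varepsilon]$ and enclose a $P$-martingale, and there are bounded claims $c(u)=c^0+uc^1+u^2c^2$ with the following properties for $u\in[0,1]$.*

*(a) Every $c(u)$ is in the closure of $\mathcal C$, but $c(u)\in\mathcal C$ if and only if $u\in A$.*

*(b) Let $v_t=\delta_{\mathbb R_-}$ for $t<T$, and let $v_T$ be deterministic, finite and strictly convex, for example $v_T(r)=e^r-1$. Then $\varphi(c(u))=0$ for every $u$, and (ALM) has a solution if and only if $u\in A$.*

**Proof.** Take the market of Theorem 5, add a cash account and add $1$ to every stock price. The process that equals $(1,\dots,1)$ before $T$ and $(1,\dots,1)+\sigma a$ at $T$ is a martingale within the spreads.

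Since $\sum_t\Delta x_t=0$, these changes do not affect total trading costs. In terms of the original $S$, the total expenditure is $\Gamma+\sigma H$, where

$$\Gamma=\sum_{t<T}S_t(\Delta x_t)\ge0,\qquad H=b(u)-a\cdot x_{T-1}$$

are $\mathcal F_{T-1}$-measurable. The cash account allows all payments to be moved to time $T$. Now $\Gamma+\sigma H\le0$ holds only if $\Gamma=H=0$, and this can be achieved exactly when $u\in A$. The same argument with $b=0$ excludes arbitrage. In (b), strict convexity and monotonicity give $Ev_T(\Gamma+\sigma H)\ge0$, with equality only if $\Gamma=H=0$.

It remains to find, for every $u$, strategies with $\Gamma=0$ whose errors $H$ are uniformly bounded and tend to zero almost surely. Start with $p=\gamma(u)$ and $q=\gamma(f(u))$. Every branch that does not come from $K^B$ can then be completed with $\Gamma=H=0$.

On the branches from $K^B$, the coordinate $z$ is first chosen freely and may then be lowered. The final equation is a multiple of $z=\pi_i(q)$. Choose $z=M>0$ first. Then move to $\pi_i(q)$ if $\pi_i(q)\le M$, and to $0$ otherwise. This gives $\Gamma=0$. The scaled equations have bounded coefficients, so $H$ is bounded uniformly in $M$. In each scenario, $H=0$ for large $M$. Dominated convergence completes the proof. □

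## 4 Upper bounds

This section shows that the rates in Theorem 5 are the worst possible. The model and the probability space are arbitrary, and the notation is independent of Section 3.

We add the null sets to each $\mathcal F_t$ and put $\mathcal F_{T+1}=\mathcal F_T$. Let $\mathcal N_t$ be the set of $\mathcal F_t$-measurable $\mathbb R^d$-valued random vectors, and write $E_t$ for conditional expectation given $\mathcal F_t$. Relations between random objects hold almost surely, with null sets that may depend on $c$ and on the random vectors involved.

Let $m_t=\inf_rv_t(r)$, which is integrable, and define

$$h_t(x,y)=v_t(S_t(y-x)+c_t)-m_t+\delta_{D_t}(y)\ge0.$$

Put $W_{T+1}=0$ and

$$W_t(\xi)=\operatorname*{ess\,inf}_{\eta\in\mathcal N_t}\{h_t(\xi,\eta)+E_tW_{t+1}(\eta)\},\qquad\xi\in\mathcal N_t.$$

By induction, $W_t$ is local: $W_t(\xi)=W_t(\xi')$ on $\{\xi=\xi'\}$. We may therefore paste the $\eta$ along countable $\mathcal F_t$-partitions, so the essential infimum is attained up to any $\varepsilon>0$. Taking expectations successively gives

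$$\varphi(c)=W_0(0)+E\sum_tm_t.\tag{5}$$

Without (1), the $W_t$ need not come from normal integrands. We will describe them through their closures on affine sets.

A *$t$-integrand* is an $\mathcal F_t$-measurable convex normal integrand with values in $[0,\infty]$, possibly identically $\infty$. A *$t$-flat* is an $\mathcal F_t$-measurable random affine subset of $\mathbb R^d$, possibly empty, with $\dim\emptyset=-1$. A *box* is a product of bounded open intervals with rational endpoints. For a function $g$ and a set $Z$, write

$$g[B]=\inf_Bg,\qquad Z[B]=\delta_Z[B].$$

A lower semicontinuous $g$ is normal exactly when $g[B]$ is measurable for every box $B$.

We use two standard facts. First, every set in $\mathcal F_t\otimes\mathcal B(\mathbb R^n)$ has an $\mathcal F_t$-measurable selection on its projection to $\Omega$. Second, every $(t+1)$-integrand $g$ has a conditional expectation, a $t$-integrand $E_tg$ with $(E_tg)(\xi)=E_t(g(\xi))$ for all $\xi\in\mathcal N_t$; see [1, 10, 13]. We have

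$$(E_tg)(x)=\sup_{B\ni x}E_t(g[B]),\qquad\operatorname{dom}E_tg\subseteq\operatorname{cl}\operatorname{dom}g.\tag{6}$$

The first formula holds at each $\xi\in\mathcal N_t$ by monotone convergence along $\mathcal F_t$-measurable boxes shrinking to $\xi$. By selection, it then holds everywhere. For the second, fix a box $B$ and select $\xi\in B\cap\operatorname{dom}E_tg$ wherever this set is nonempty. There $g(\xi)<\infty$, so $B$ meets $\operatorname{dom}g$.

All objects below depend on $c\in\mathcal M^1$. A $[0,\infty]$-valued random variable has *class* $0$ if it depends continuously on $c$ with respect to convergence in probability. It has class $n+1$ if, for each $c$, it is the limit in probability of a fixed sequence of variables of class $n$. Each class is closed under sums, finite maxima and minima, reciprocals and the maps $X\mapsto E_t(X\wedge j)$, since these are continuous. Countable suprema, countable infima and $E_t$ thus raise the class by at most one. An integrand $g$ or a random set $Z$ has class $n$ if all $g[B]$, respectively all $Z[B]$, do.

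For flats $Y,Z$, let $\iota(Y,Z)$ be $\infty$ on $\{Y\subseteq Z\}$ and $0$ elsewhere. The relative interior and boundary of a convex set are denoted by $\operatorname{ri}$ and $\operatorname{rbd}$.

**Lemma 8** *The class of $h_t$ is bounded by an absolute constant. Each of the following operations preserves measurability and raises the class by at most an absolute constant:*

- *finite sums, countable suprema and conditional expectations of integrands;*
- *$f\mapsto\operatorname{cl}\inf_yf(\cdot,y)$;*
- *$g\mapsto\operatorname{aff}\operatorname{dom}g$, and $g\mapsto\operatorname{aff}(B_0\cap\operatorname{rbd}\operatorname{dom}g)$ for a box $B_0$;*
- *$(Y,Z)\mapsto\iota(Y,Z)$.*

**Proof.** If $g(x)=\sup_{B\ni x}a_B$ for random variables $a_B$, compactness gives

$$g[B]=\inf_{\operatorname{cl}B'\subseteq B}\ \sup_{\mathcal U}\ \min_{B''\in\mathcal U}a_{B''},$$

where $\mathcal U$ runs over the finite covers of $\operatorname{cl}B'$ by boxes. Together with (6), this handles sums, suprema and conditional expectations.

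It also applies to $h_t$, with $a_B=v_t(s_B+c_t)-m_t$, where $s_B$ is the minimum of $S_t(y-x)+\delta_{D_t}(y)$ over $\operatorname{cl}B$. Here we use that $v_t$ is nondecreasing, lower semicontinuous and tends to $\infty$ at $\infty$. The $a_B$ have class $1$, because $s_B$ does not depend on $c$ and $v_t-m_t$ is the increasing limit of its Lipschitz regularizations.

The other assertions follow from the identities below, where $C$ is convex:

$$\begin{aligned}
(\operatorname{cl}\inf_yf(\cdot,y))[B]&=\inf_{B'}f[B\times B'],\\
(\operatorname{dom}g)[B]&=\inf_jg[B]/j,\\
(B_0\cap Z)[B]&=Z[B_0\cap B],\\
(\operatorname{aff}Z)[B]&=\inf\textstyle\sum_iZ[B_i],\\
(\operatorname{rbd}C)[B]&=C[B]+\inf_{B'\subseteq B}\{(\operatorname{aff}C)[B']+1/C[B']\},\\
\iota(Y,Z)&=\inf_B\{Y[B]+1/Z[B]\}.
\end{aligned}$$

In the fourth line, the infimum is over finite families of boxes such that $\sum\lambda_iB_i\subseteq B$ for some rationals $\lambda_i$ with sum $1$. The fifth holds because the connected set $B\cap\operatorname{aff}C$ meets $\operatorname{rbd}C$ exactly when it meets both $\operatorname{cl}C$ and its complement. □

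A *$t$-minorant on* a $t$-flat $X$ is a $t$-integrand $g$ with $\operatorname{dom}g\subseteq X$ and $g(\xi)\le W_t(\xi)+\delta_X(\xi)$ for all $\xi\in\mathcal N_t$. Define

$$F_X(\xi,\eta)=\delta_X(\xi)+h_t(\xi,\eta)+E_tW_{t+1}(\eta).$$

A pair $(X,Y)$ of $t$-flats is *valid* if $\eta\in Y$ on $\{F_X(\xi,\eta)<\infty\}$ for all $\xi,\eta\in\mathcal N_t$. Given a valid pair and a $(t+1)$-minorant $g$ on $Y$, set

$$\begin{gathered}
f(x,y)=\delta_X(x)+h_t(x,y)+(E_tg)(y),\\
\hat f=\operatorname{cl}\inf_yf(\cdot,y),\qquad Y'=\operatorname{aff}\{y\mid\exists x:\ f(x,y)<\infty\}.
\end{gathered}\tag{7}$$

We write $\operatorname{int}_Y$ for the interior relative to $Y$.

**Lemma 9** *The following hold for all $\xi,\eta\in\mathcal N_t$.*

*(a) We have $f(\xi,\eta)\le F_X(\xi,\eta)$, and $\hat f$ is a $t$-minorant on $X$. Moreover, $Y'\subseteq Y$ and $(X,Y')$ is valid.*

*(b) On $\{Y'=Y,\ (\xi,\eta)\in\operatorname{ri}\operatorname{dom}f\}$, we have $\eta\in\operatorname{int}_Y\operatorname{dom}g$.*

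*(c) For each $\varepsilon>0$, there is a $\zeta\in\mathcal N_t$ such that $(\xi,\zeta)\in\operatorname{ri}\operatorname{dom}f$ and $f(\xi,\zeta)\le\hat f(\xi)+\varepsilon$ on $\{\xi\in\operatorname{ri}\operatorname{dom}\hat f\}$.*

**Proof.** Where $F_X(\xi,\eta)$ is finite, $\eta\in Y$ and so $g(\eta)\le W_{t+1}(\eta)$. This gives $f(\xi,\eta)\le F_X(\xi,\eta)$ and the validity of $(X,Y')$. Taking the essential infimum over $\eta$ shows that $\hat f$ is a minorant. The inclusion $Y'\subseteq Y$ follows from (6).

Relative interiors of convex sets commute with projections and are unchanged by closure [12, Theorems 6.3 and 6.6]. In (b), a neighborhood of $\eta$ in $Y$ therefore lies in $\operatorname{dom}E_tg\subseteq\operatorname{cl}\operatorname{dom}g\subseteq Y$, and the claim follows.

For (c), fix $\omega$ and $x\in\operatorname{ri}\operatorname{dom}\hat f$. Then $\hat f(x)=\inf_yf(x,y)$ by [12, Theorem 7.4], and there is a $y_0$ with $(x,y_0)\in\operatorname{ri}\operatorname{dom}f$. Moving an $\varepsilon/2$-minimizer slightly towards $y_0$ gives an $\varepsilon$-minimizer $y$ with $(x,y)\in\operatorname{ri}\operatorname{dom}f$. Measurable selection gives $\zeta$. □

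A *$t$-atlas* is a countable family $\mathcal G=(A_i,g_i)_i$, where $g_i$ is a $t$-minorant on the $t$-flat $A_i$. For a $t$-flat $V$, define scenariowise

$$\mathcal G|V=\delta_V+\sup\{g_i\mid V\subseteq A_i\}=\delta_V+\sup_i\min\{g_i,\iota(V,A_i)\},$$

with $\sup\emptyset=0$. This is a $t$-minorant on $V$.

We say that $\mathcal G$ *resolves* a $t$-flat $A$ if, for all $t$-flats $V\subseteq A$ and all $\xi,\xi'\in\mathcal N_t$,

$$W_t(\xi)\le(\mathcal G|V)(\xi)+W_t(\xi')\tag{8}$$

on the event

$$\{\dim V\ge\dim A-1,\quad\xi\in\operatorname{int}_V\operatorname{dom}(\mathcal G|V),\quad\xi'\in V\}.$$

Two features of this definition produce the sharp base. One atlas serves for all hyperplanes of $A$, so a new one is needed only when the dimension has fallen by two. The term $W_t(\xi')$ makes (8) automatic when $V$ is a point, so no new atlas is needed in dimension zero. Lemma 11 will remove this extra term.

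By Lemma 8, we can fix an absolute constant $\kappa$ that bounds the class of $h_t$ and the increase of class in each of the following two steps:

- any one operation of Lemma 8;
- passing from $X$, $Y$ and an atlas $\mathcal G$, through (7) with $g=\mathcal G|Y$, to $\hat f$, $Y'$ and $\operatorname{aff}(B\cap\operatorname{rbd}\operatorname{dom}\hat f)$.

Let $k=\lfloor(d-1)/2\rfloor$, $R_{T+1}=0$, $n_{T+1}=\kappa$ and

$$R_t=kR_{t+1}+(d+3)\kappa,\qquad n_t=n_{t+1}+R_{t+1}.$$

**Lemma 10** *To every $t$-flat $A$ one can assign a $t$-atlas $\mathcal G_t(A)$ that resolves $A$, with an index set independent of $A$ and $c$. If $A$ has class $n\ge n_t$, all members of $\mathcal G_t(A)$ have class $n+R_t$.*

**Proof.** For $t=T+1$, take the empty atlas. Assume the result for $t+1$.

*Construction.* A *state* is a triple $(X,Y,Z)$ of $t$-flats with $(X,Y)$ valid and $Y\subseteq Z$. To a state we attach $f$, $\hat f$ and $Y'$ by (7), with $g=\mathcal G_{t+1}(Z)|Y$. There are three kinds of moves:

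- a *reduction* replaces $Y$ by $Y'$;
- a *refresh* replaces $Z$ by $Y$;
- a *facet move*, indexed by a box $B$, replaces $X$ by its subset $\operatorname{aff}(B\cap\operatorname{rbd}\operatorname{dom}\hat f)$.

By Lemma 9(a), moves lead from states to states. Consider all sequences of moves from $(A,\mathbb R^d,\mathbb R^d)$ with at most $d+1$ reductions, $k$ refreshes and one facet move. Let $\mathcal G_t(A)$ consist of the pairs $(X,\hat f)$ of the resulting states.

The initial atlas $\mathcal G_{t+1}(\mathbb R^d)$ has class $n_t\le n$. A refresh raises the class by at most $R_{t+1}$. Every other move, and the final computation of $\hat f$, raises it by at most $\kappa$. This proves the bound $n+R_t$.

*Settled states.* Call a state *stale* at $\omega$ if $1\le\dim Y\le\dim Z-2$. Call it *settled* at $\omega$ if it is not stale and $Y'=Y$. These are $\mathcal F_t$-measurable events. We claim that, where a state is settled, all $\xi,\eta,\xi',\eta'\in\mathcal N_t$ satisfy

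$$F_X(\xi,\eta)\le f(\xi,\eta)+F_X(\xi',\eta')\quad\text{on }\{(\xi,\eta)\in\operatorname{ri}\operatorname{dom}f\}.\tag{9}$$

We may restrict to $\{F_X(\xi',\eta')<\infty\}$, where $\eta'\in Y$ by validity. Lemma 9(b) gives $\eta\in\operatorname{int}_Y\operatorname{dom}g$. It follows that

$$W_{t+1}(\eta)\le g(\eta)+W_{t+1}(\eta').$$

Indeed, where $\dim Y\ge\dim Z-1$, this holds because $\mathcal G_{t+1}(Z)$ resolves $Z$. Where $\dim Y=0$, it holds by locality, since $\eta=\eta'$. Applying $E_t$ and using $h_t\ge0$ proves (9).

By Lemma 9(c), and after taking the essential infimum over $\eta'$, we get that where the state is settled,

$$W_t(\xi)\le\hat f(\xi)+W_t(\xi')\quad\text{on }\{\xi\in\operatorname{ri}\operatorname{dom}\hat f,\ \xi'\in X\}.\tag{10}$$

At a fixed $\omega$, a settled state is reached as follows: refresh if the state is stale, and otherwise reduce if $Y'\ne Y$. Each such reduction lowers $\dim Y$, so there are at most $d+1$ of them. After $j\ge1$ refreshes, $1\le\dim Z\le d-2j$, so $j\le k$. A facet move changes neither $Y$ nor $Z$. The same bounds therefore hold for the total numbers of moves if we settle, make a facet move, and settle again.

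*Proof of (8).* Fix $V,\xi,\xi'$. Discard a null set so that (10) holds for all the countably many states, and fix $\omega$ in the event following (8).

Take a state that is settled at $\omega$ and reached by the above procedure, so that $X=A$. Since $\hat f\le\mathcal G_t(A)|V$, the set $C=\operatorname{dom}\hat f$ contains a neighborhood $U$ of $\xi$ in $V$. If $\xi\in\operatorname{ri}C$, then (10) gives (8).

Otherwise, there is an affine function that vanishes at $\xi$ and is nonnegative but not identically zero on $C$ [12, Corollary 11.6.2]. It vanishes on $U$ and hence on $V$. Since $\dim V\ge\dim A-1$, it follows that $\operatorname{aff}C=A$ and that $V$ is a supporting hyperplane of $C$ in $A$. The convex hull of $U$ and a point of $C\setminus V$ contains all points of $A$ near $\xi$ on the side of $C$. Thus $B\cap\operatorname{rbd}C=B\cap V$ for a small box $B\ni\xi$.

Make the facet move with this $B$ and settle again. The new state has $X=V$ at $\omega$. Its function $\hat f$ has domain in $V$ and satisfies $\hat f\le\mathcal G_t(A)|V$, so $\xi\in\operatorname{ri}\operatorname{dom}\hat f$. Now (10) gives (8). □

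A $t$-minorant $g$ is *exact* if $g(\xi)=W_t(\xi)$ on $\{\xi\in\operatorname{ri}\operatorname{dom}g\}$ for all $\xi\in\mathcal N_t$. Exactness costs only one more recursive step per period. Let $Q_{T+1}=0$ and $Q_t=Q_{t+1}+R_t+4\kappa$.

**Lemma 11** *Every $t$-flat $A$ of class $n\ge n_t$ has an exact $t$-minorant of class $n+Q_t$.*

**Proof.** For $t=T+1$, take $\delta_A$. For $t\le T$, consider the finitely many states in the proof of Lemma 10 that are reached without a facet move. At each $\omega$, at least one of them is settled. Let $\bar Y$ be the intersection of their flats $Y$. Then $(A,\bar Y)$ is valid.

Let $g$ be an exact $(t+1)$-minorant on $\bar Y$. Denote by $e$, $\hat e$ and $\bar Y'$ the objects that (7) assigns to $(A,\bar Y)$ and $g$, and let $\Omega_0=\{\bar Y'=\bar Y\}$.

On $\Omega_0$, Lemma 9(b) and the exactness of $g$ give $e(\xi,\eta)=F_A(\xi,\eta)$ wherever $(\xi,\eta)\in\operatorname{ri}\operatorname{dom}e$. By Lemma 9(a) and (c), $\hat e$ is exact on $\Omega_0$.

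Off $\Omega_0$, we claim that $F_A(\xi',\eta')=\infty$ for all $\xi',\eta'\in\mathcal N_t$. If not, there is a nonnull $G\in\mathcal F_t$, disjoint from $\Omega_0$, on which some $F_A(\xi',\eta')$ is finite and one of the above states $(A,Y,Z)$ is settled. Let $f$ belong to that state. By Lemma 9(a) and (9), for all $\xi,\eta\in\mathcal N_t$,

$$e(\xi,\eta)\le F_A(\xi,\eta)<\infty\quad\text{on }G\cap\{(\xi,\eta)\in\operatorname{ri}\operatorname{dom}f\}.$$

Measurable selection gives $\operatorname{ri}\operatorname{dom}f\subseteq\operatorname{dom}e$ on $G$. Hence $\bar Y'\supseteq Y'=Y\supseteq\bar Y$ on $G$, which contradicts $G\cap\Omega_0=\emptyset$.

The integrand $\hat e+1/\iota(\bar Y,\bar Y')$ equals $\hat e$ on $\Omega_0$ and $\infty$ elsewhere, so it is an exact minorant on $A$. The flat $\bar Y$ has class $n+R_t+\kappa$. Passing to $g$ adds $Q_{t+1}$, and the remaining operations add at most $3\kappa$. □

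We can now state the main result.

**Theorem 12** *There is an absolute constant $M$ such that, for all $T\ge3$ and with $k=\lfloor(d-1)/2\rfloor$,*

$$\begin{aligned}
k^{T-3}+2&\le\beta(d,T)\le Mk^{T+1}&&\text{if }d\ge5,\\
\tfrac12(T-2)(T-3)+2&\le\beta(d,T)\le MT^2&&\text{if }d=4.
\end{aligned}$$

*Moreover, $\beta(3,T)\le MT^2$, and $\beta(d,T)\le MT$ for $d\le2$. The lower bounds remain valid if only unconstrained arbitrage-free markets with finite sublinear costs are allowed.*

**Proof.** The lower bounds are Theorem 5. For the upper bounds, apply Lemma 11 with $t=0$ and $A=\{0\}$. The exact minorant $g$ satisfies $g(0)=W_0(0)$, by exactness if $g(0)$ is finite and by the minorant property otherwise. Thus $W_0(0)=g[B]$ for any box $B\ni0$, and it has class $n_0+Q_0$.

Let $\psi:[0,\infty]\to[0,1]$ be a homeomorphism. The map $X\mapsto\psi^{-1}(E\psi(X))$ is continuous for convergence in probability and fixes constants. Since $W_0(0)$ is deterministic, (5) shows that $\varphi$ has Baire class $n_0+Q_0$.

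Finally, $R_t=(d+3)\kappa\sum_{i=0}^{T-t}k^i$, with $0^0=1$. Hence $n_0+Q_0$ is at most an absolute constant times

$$d\sum_{t=0}^T\sum_{i=0}^tk^i.$$

The double sum equals $T+1$ if $k=0$ and $(T+1)(T+2)/2$ if $k=1$. If $k\ge2$, it is at most $4k^T$, and $d\le3k$. □

## 5 Conclusions

Under the linearity condition of [9], the value function is a single supremum of continuous affine functions. Without it, the value function is still obtained from continuous functions by finitely many nested limits. With $d\ge5$ assets, the number needed in the worst case is of order $\lfloor(d-1)/2\rfloor^T$, even in arbitrage-free markets with bid-ask spreads. In particular, no formula that applies a fixed number of nested countable suprema, infima and limits to semicontinuous functions can replace the dual representation for all horizons.

For $d\le3$ we have given only upper bounds. For the set of claims that admit an optimal strategy, Corollary 7 gives only a lower bound, since Theorem 12 concerns optimum values.
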